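\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Worst-Case Linear Lower Bound on the Number of Clusters in the Deformed Information Bottleneck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized information bottleneck (gIB) method of Venkatesan and Plastino pairs the Bayes decoder with a Tsallis divergence of order $1<q<2$ as the \textit{effective distortion measure}. An explicit source on $N$ letters is constructed for which $k$ clusters can retain a fraction $1-4/k$ of the relevant $\chi^2$-information. It is proven that, nevertheless, every informative solution of the gIB self-consistent equations has $\Omega_q(N)$ clusters, whatever the tradeoff parameter. The linear order is optimal. If the compression term is replaced by any other penalty on the rows of the encoder, a self-consistent encoder with $k$ clusters still retains only a fraction $O_q(k/N)$. Next, it is shown that among $f$-divergences with $f\in C^3$ and $f''>0$, only multiples of the Kullback-Leibler divergence guarantee a self-consistent $k$-cluster encoder that retains a fixed fraction of the best attainable information. Finally, for $q$ close to $1$, a range of tradeoff parameters, and a large weakly correlated source of the same form, the gIB update equations are shown to stay informative and never converge from an open set of initial encoders.
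\end{abstract}

\section{Introduction}

Lossy compression seeks a short description $T$ of a source $X$ at a prescribed distortion. The information bottleneck (IB) method of Tishby, Pereira, and Bialek [1] replaces the distortion measure by a \textit{relevance variable} $Y$, and minimizes $I(X;T)-\beta I(T;Y)$ over encoders $e(t|x)$. The minimizers obey three self-consistent equations. Two of these define the cluster weights and the Bayes decoder,
\begin{equation}
p(t)=\sum_x p(x)e(t|x),\qquad p(y|t)=\sum_x p(x|t)p(y|x). \tag{1}
\end{equation}
The third makes the encoder a Gibbs distribution in the Kullback-Leibler divergence (K-Ld) between $p(y|x)$ and $p(y|t)$. Cycling through the three equations is the standard IB algorithm.

Venkatesan and Plastino [2] proposed an extension to the nonadditive statistics of Tsallis [3]. Their generalized IB (gIB) method keeps (1). It takes as effective distortion the Tsallis divergence $d(x,t)=D_q[p(Y|x)\|p(Y|t)]$ with $1<q<2$, and sets
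\begin{equation}
e(t|x)=p(t)\,\frac{\exp_q[-\beta(x)d(x,t)]}{Z(x)},\qquad
\beta(x)=\frac{\beta}{Z(x)^{q-1}}. \tag{2}
\end{equation}
Here, $\exp_q(-u)=[1+(q-1)u]^{-1/(q-1)}$, $\beta>0$, and $Z(x)>0$ is the partition function. These are equations (14), (15), and (23) of [2], where $T$ is written $\tilde X$. Theorem 1 of [2] asserts that they hold at the minima of a free energy and are reached by alternating iterations. A remark there adds, without an example, that convergence is not global.

It is known why the usual descent proof is unavailable for $q\ne1$. Averaging gives the optimal decoder exactly for Bregman divergences, under regularity assumptions [4], and this underlies Bregman clustering [5]. On three or more letters, the K-Ld is, up to scale, the only Bregman divergence that is also an $f$-divergence or obeys data processing [6, 7]. Harremo\"es and Tishby [8] used a characterization of this kind to single out the IB distortion. The optimal decoder for $D_q$ is instead a normalized power mean [9, 10]. Bottleneck problems for $f$-informations have since been treated by convex envelopes, without self-consistent equations [11].

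These results show that the Bayes decoder is not optimal for $D_q$. They leave open whether (1) and (2) still have useful solutions, as one might expect when $D_q$ is nearly proportional to the K-Ld on the data. \textit{This paper shows that they may have no informative solution at all, unless the number of clusters is proportional to the number of source letters.} An encoder is called \textit{informative} if $T$ is not independent of $X$.

Theorem 1 bounds the information retained by a self-consistent encoder on one explicit family of sources, for every order $0<q\le2$, $q\ne1$, and every penalty on the rows of the encoder. Theorem 2 gives the linear lower bound for (1) and (2), and shows that its order is optimal. Theorem 3 shows that a failure of the same kind occurs, on larger sources, for every $f$-divergence with $f\in C^3$ and $f''>0$ except multiples of the K-Ld. It thereby characterizes the K-Ld through the mere existence of useful fixed points, with no optimality required of the decoder. Theorem 4 treats the update equations.

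The mechanism is that every cluster wider than a few letters prefers to move in the same direction around a circle. That an asymmetric kernel on a ring makes a localized pattern travel is familiar from neural field models [12]. The other borrowed ingredient is the cyclic monotonicity of Rockafellar [13].

\section{Tsallis Divergences and the Sawtooth Source}

All sources are finite and have $p(x,y)>0$. Only clusters with $p(t)>0$ are counted. For $f\in C^3(0,\infty)$ with $f(1)=0$ and $f''>0$, the $f$-divergence is
\[
D_f[P\|Q]=\sum_y\phi(P(y),Q(y)),\qquad \phi(u,v)=v f(u/v).
\]
Since $\phi$ is homogeneous of degree one, $D_f$ may be computed from densities with respect to any reference measure. The Tsallis divergence $D_q$ has $f(u)=(u^q-u)/(q-1)$, so that
\begin{equation}
\phi_{uu}=q\,u^{q-2}v^{1-q},\qquad
\phi_{uv}=-q\,u^{q-1}v^{-q},\qquad
\phi_{uuv}=-q(q-1)\,u^{q-2}v^{-q}. \tag{3}
\end{equation}
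The generalized mutual information is $I_q(X;T)=D_q[p(X,T)\|p(X)p(T)]$. Thus $I_2$ is the $\chi^2$-information, and the limit $I_1=I$ is that of Shannon.

Let $N\ge2$, $0<\eps\le1/10$, and $h=\eps/N$. For every integer $j$, put $w_j=1+h(j-\frac{N-1}{2})$. Let $w$ be the function on $\mathbb Z_N$ with $w(z)=w_z$ for $0\le z\le N-1$. The \textit{sawtooth source} is
\begin{equation}
p(x,y)=N^{-2}\,w(y-x),\qquad x,y\in\mathbb Z_N. \tag{4}
\end{equation}
Both marginals are uniform. The brackets $\av{\bullet}$ denote uniform averages over $\mathbb Z_N$. A cluster $t$ is described by
\[
\pi_t(x)=\frac{e(t|x)}{p(t)},\qquad
B_t(y)=Np(y|t)=\av{\pi_t(x)w(y-x)}_x,\qquad b_t=B_t-1.
\]
Note that $\av{\pi_t}=1$, $\sum_tp(t)\pi_t(x)=1$, $\av{b_t}=0$, and $|b_t|\le\eps/2$. The increment $w(z)-w(z-1)$ equals $h$ for $z\neq0$ and $h-\eps$ for $z=0$. Hence
\begin{equation}
b_t(x)-b_t(x-1)=-h\,[\pi_t(x)-1]. \tag{5}
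\end{equation}
For an encoder with $k$ clusters,
\begin{equation}
\begin{gathered}
I_2(X;T)=\sum_tp(t)\av{(\pi_t-1)^2}\le k-1,\qquad
I_2(T;Y)=\sum_tp(t)\av{b_t^2},\\
I_2(X;Y)=\frac{\eps^2}{12}(1-N^{-2})\ge\frac{\eps^2}{16}.
\end{gathered}\tag{6}
\end{equation}
Here, the first inequality follows from $p(t)\pi_t\le1$. The \textit{retained fraction} is
\[
r(e)=I_2(T;Y)/I_2(X;Y).
\]
The order $2$ is chosen only for convenience. All the densities lie in $[0.95,1.05]$, so by Taylor's theorem the same ratio at any order in $(0,2]$, including Shannon's, is within a factor $5/4$ of $r(e)$.

The sawtooth source is easy to compress. Let $K$ be the function of period one with $K(\theta)=\theta(1-\theta)$ on $[0,1]$. Two rows of (4) whose indices differ by $\theta N$ have densities differing by $\eps\theta$ on a fraction $1-\theta$ of the letters, and by $\eps(1-\theta)$ on the rest. Therefore
\begin{equation}
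\av{[w(y-x)-w(y-x')]^2}_y=\eps^2K\!\left(\tfrac{x-x'}{N}\right). \tag{7}
\end{equation}
If $X'$ is a conditionally independent copy of $X$ given $T$, the decomposition of variance yields
\begin{equation}
I_2(X;Y)-I_2(T;Y)=\sum_tp(t)\av{\pi_t(x)[w(y-x)-B_t(y)]^2}_{x,y}
=\frac{\eps^2}{2}\,\mathbb E\,K\!\left(\tfrac{X-X'}{N}\right). \tag{8}
\end{equation}
On an arc of $m$ consecutive letters, $\mathbb E|X-X'|=(m^2-1)/(3m)\le(m-1)/2$ and $\mathbb E(X-X')^2=(m^2-1)/6$. Consequently, \textit{a partition into $k\le N$ nearly equal arcs has $r\ge1-4/k$}. For even $N$, two equal arcs give $I_2(T;Y)=\eps^2(\frac1{48}+\frac1{6N^2})$, so that $r\ge1/4$.

Finally, $\phi(v,v)=0$ and $\phi_u(v,v)=f'(1)$. Taylor's theorem thus gives
\begin{equation}
d(x,t)=\tfrac12\av{\phi_{uu}(u_y,B_t(y))\,[w(y-x)-B_t(y)]^2}_y, \tag{9}
\end{equation}
with $u_y$ between $w(y-x)$ and $B_t(y)$. For $1<q<2$, (3) gives $\frac12\le\phi_{uu}\le4$ at these points. By (7) and convexity, $\av{[w(y-x)-B_t(y)]^2}_y\le\eps^2/4$, and so $d(x,t)\le\eps^2$.

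\section{Lower Bounds for the Generalized Information Bottleneck}

\subsection{Self-consistent equations}

Fix a divergence and an encoder $e$, and compute $d(x,t)$ from the Bayes decoders of $e$. An encoder $e'$ on the same clusters is called a \textit{response} to $e$ if there is a real function $R$ on probability vectors such that, for every $x$,
\[
e'(\cdot|x)\quad\text{minimizes}\quad a\longmapsto R(a)+\sum_ta_t\,d(x,t).
\]
The penalty $R$ may depend on the source, on $e$, and on any parameters, but not on $x$. The encoder $e$ is \textit{self-consistent} if it is a response to itself.

The choice $R=0$ gives assignment to a nearest decoder, as in $k$-means. The choice $R(a)=\beta^{-1}\sum_ta_t\log(a_t/p(t))$ gives the IB encoder. To include the gIB encoder, put $\lambda(x)=Z(x)^{q-1}$. Then (2) reads
\begin{equation}
\pi_t(x)^{1-q}=\lambda(x)+(q-1)\beta\,d(x,t),\qquad \lambda(x)>0. \tag{10}
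\end{equation}
This is the Lagrange condition for the convex penalty
\[
R(a)=-\frac{1}{\beta(q-1)(2-q)}\sum_tp(t)^{q-1}a_t^{2-q}.
\]
Every solution of (1) and (2) is therefore self-consistent. This remains so if $\lambda(x)$ is allowed to have either sign.

\textbf{Lemma 1:} If $e'$ is a response to $e$, then for every permutation $\rho$ of the source letters,
\begin{equation}
\sum_{x,t}e'(t|x)\,[d(\rho x,t)-d(x,t)]\ge0. \tag{11}
\end{equation}

\textbf{Proof:} At the letter $\rho x$, compare the minimizer $e'(\cdot|\rho x)$ with the competitor $e'(\cdot|x)$, and sum over $x$. The penalties cancel. This is the argument for cyclic monotonicity [13]. \hfill$\square$

\subsection{The rotation inequality}

The next lemma is stated for a general kernel $\phi$, since Theorem 3 requires this. The decisive quantity is $\phi_{uuv}$, which vanishes identically for the kernel of a separable Bregman divergence.

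\textbf{Lemma 2:} Let $\phi$ be $C^3$ on the square $S=[1-\eps,1+\eps]^2$. Suppose that, for some $\mu$ and some $\kappa\ne0$,
\begin{equation}
|\phi_{uv}|\le\mu,\qquad|\phi_{uuv}-\kappa|\le|\kappa|/4\qquad\text{on }S. \tag{12}
\end{equation}
Let $\sigma=\pm1$ be the sign of $\kappa$. For any $\pi\ge0$ with $\av\pi=1$, put $1+b(y)=\av{\pi(x)w(y-x)}_x$ and $d(x)=\av{\phi(w(y-x),1+b(y))}_y$. Then
\begin{gather}
|d(x+1)-d(x)|\le h\mu\,\big(\av{|b|}+|b(x)|\big)\le h\mu\eps, \tag{13}\\
\av{\pi(x)\,[d(x+\sigma)-d(x)]}\le-\frac{h|\kappa|}{2}\av{b^2}+\frac{h^2\mu}{2}\av{(\pi-1)^2}. \tag{14}
\end{gather}

\textbf{Proof:} Put $\psi(u,c)=\phi(u,1+c)-\phi(u,1)$. Up to a term independent of $x$, $d(x)$ equals $\av{\psi(w(y-x),b(y))}_y$. For $j=-1,0$, define
\[
F_j(c)=\psi(w_{j+N},c)-\psi(w_j,c).
\]
The numbers $w_{-1},\dots,w_N$ lie in $[1-\eps,1+\eps]$, and $w_{j+N}-w_j=\eps$. Thus $F_j(0)=0$ and $|F_j'|\le\eps\mu$. Let $z\in\{0,\dots,N-1\}$ be the residue of $y-x$. Then
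\begin{equation}
\begin{aligned}
d(x+1)-d(x)&=\av{\psi(w_{z-1},b(y))-\psi(w_z,b(y))}_y+\tfrac1NF_{-1}(b(x)),\\
d(x-1)-d(x)&=\av{\psi(w_{z+1},b(y))-\psi(w_z,b(y))}_y-\tfrac1NF_0(b(x-1)).
\end{aligned}\tag{15}
\end{equation}
Here, the last terms account for the jump of $w$, which is met at $z=0$ and $z=N-1$, respectively. The first line gives (13).

If $\sigma=1$, set $x'=x-1$ and $F=F_{-1}$. If $\sigma=-1$, set $x'=x$ and $F=F_0$. By the mean value theorem,
\begin{gather*}
\psi(w_{z-1},b(y))-2\psi(w_z,b(y))+\psi(w_{z+1},b(y))=h^2\kappa_{xy}\,b(y),\\
(F_0-F_{-1})(b(x'))=\eps h\,\kappa_x\,b(x'),
\end{gather*}
where $\kappa_{xy}$ and $\kappa_x$ are values of $\phi_{uuv}$ on $S$. Write $\Delta d(x)=d(x+1)-2d(x)+d(x-1)$. Adding the two lines of (15) yields
\begin{equation}
\Delta d(x)=h^2\av{\kappa_{xy}b(y)}_y-h^2\kappa_xb(x')+\tfrac1N[F(b(x))-F(b(x-1))]. \tag{16}
\end{equation}
Therefore
\begin{equation}
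\begin{aligned}
\av{\pi(x)[d(x+\sigma)-d(x)]}
&\overset{(a)}{=}\frac\sigma h\av{b(x')\,\Delta d(x)}\\
&\overset{(b)}{=}\sigma h\av{b(x')(\kappa_{xy}-\kappa)b(y)}_{x,y}
-\sigma h\av{\kappa_xb(x')^2}\\
&\qquad+\frac\sigma\eps\av{\int_{b(x-1)}^{b(x)}[b(x')-c]\,F'(c)\,dc}.
\end{aligned}\tag{17}
\end{equation}
Here, $(a)$ replaces $\pi$ by $\pi-1$, which is allowed because $d(x+\sigma)-d(x)$ has mean zero, then applies (5) and sums by parts. Step $(b)$ uses (16), $Nh=\eps$, $\av b=0$, and the fact that the integrals of $cF'(c)$ telescope around the circle.

By (12), the first term of (17) is at most $\frac14h|\kappa|\av{b^2}$, and the second is at most $-\frac34h|\kappa|\av{b^2}$. In the third, $b(x')$ is an endpoint of the interval of integration. Each integral therefore has modulus at most $\frac12\eps\mu[b(x)-b(x-1)]^2$, which equals $\frac12\eps\mu h^2[\pi(x)-1]^2$ by (5). This proves (14). \hfill$\square$

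\textit{The direction $\sigma$ in (14) does not depend on the cluster.} The inequality can thus be summed over clusters and set against (11). Write $\|e'-e\|=\av{\sum_t|e'(t|x)-e(t|x)|}_x$.

\textbf{Theorem 1:} Let the distortion be $D_q$ with $0<q\le2$, $q\ne1$. On the sawtooth source, let $e$ have $k$ clusters and let $e'$ be any response to $e$. Then
\begin{equation}
I_2(T;Y)\le\frac{3\eps}{2|q-1|}\left[\frac{I_2(X;T)}{N}+2\|e'-e\|\right],
\qquad
r(e)\le\frac{24}{|q-1|\,\eps}\left[\frac{k-1}{N}+2\|e'-e\|\right], \tag{18}
\end{equation}
where $T$ is produced by $e$. In particular, a self-consistent encoder with $r(e)\ge r_0$ has more than $r_0|q-1|\eps N/24$ clusters.

\textbf{Proof:} On $S$, the product $u^{q-2}v^{-q}$ lies in $[1.1^{-2},0.9^{-2}]\subset[\frac34,\frac54]$. By (3), condition (12) holds with $\kappa=-q(q-1)$ and $\mu=3q/2$. Apply (11) with $\rho x=x+\sigma$, and write $e'=e+(e'-e)$. Bounding the first part by (14) and the second by (13) gives
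\[
0\le-\frac{h|\kappa|}{2}I_2(T;Y)+\frac{h^2\mu}{2}I_2(X;T)+h\mu\eps\,\|e'-e\|.
\]
This is the first inequality in (18). The second follows from (6). \hfill$\square$

\subsection{Number of clusters in an informative solution}

For the equations of [2], the small fraction allowed by Theorem 1 can be reduced to zero. For $1<q<2$, define the unoptimized constants
\[
M_q=\left(\frac{2304}{q-1}\right)^{1/(2-q)},\qquad c_q=\frac{(q-1)^2}{1200\,M_q^{\,q}}.
\]

\textbf{Theorem 2:} Let $1<q<2$.

(i) On the sawtooth source, for every $\beta>0$, every informative solution of (1) and (2) has more than $c_q\eps N$ clusters.

(ii) Every source with $N\ge2$ letters and distinct rows $p(Y|x)$ has, for all sufficiently large $\beta$, an informative solution with $N$ clusters.

\textbf{Proof:} (i) Consider a solution with $1\le k\le c_q\eps N$ clusters. By Theorem 1, $r\le1/2$.

\textit{The tradeoff parameter is bounded.} By (6), (8), and (9), the expected distortion satisfies
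\[
D_{eff}=\sum_tp(t)\av{\pi_t(x)d(x,t)}\ge\tfrac14(1-r)I_2(X;Y)\ge\eps^2/128.
\]
Multiply (10) by $p(t)\pi_t(x)$, sum over $t$, and average over $x$. By Jensen's inequality, $\sum_tp(t)\pi_t(x)^{2-q}\le1$. Since $\lambda>0$, it follows that $(q-1)\beta D_{eff}\le1$. Thus
\begin{equation}
(q-1)\beta\le128/\eps^2. \tag{19}
\end{equation}

\textit{The densities $\pi_t$ are bounded.} Use (13) with $\mu\le3$. Between neighboring letters, $(q-1)\beta d(x,t)$ changes by at most $384/N$ for every $t$. The same bound holds for $\lambda(x)$. Otherwise (10) would move all the $\pi_t(x)$ strictly in one direction, contradicting $\sum_tp(t)\pi_t(x)=1$. Hence $\pi_t^{1-q}$ changes by at most $768/N$ between neighbors.

Let $m=\pi_t(x_0)\ge1$ be the maximum of $\pi_t$, and put $J=(q-1)Nm^{1-q}/768<N$. For integers $0\le j\le J$, one has $\pi_t(x_0+j)^{1-q}\le q\,m^{1-q}$. Therefore $\pi_t(x_0+j)\ge m\,q^{-1/(q-1)}\ge m/3$. There are at least $J$ such letters, so $1=\av{\pi_t}\ge(q-1)m^{2-q}/2304$. This gives $m\le M_q$.

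\textit{The encoder is uninformative.} The following chain holds:
\[
\begin{aligned}
(q-1)M_q^{-q}\,I_2(X;T)
&\overset{(a)}{\le}\sum_tp(t)\av{(\pi_t-1)(1-\pi_t^{1-q})}\\
&\overset{(b)}{=}-(q-1)\beta\sum_tp(t)\av{[\pi_t(x)-1]\,d(x,t)}\\
&\overset{(c)}{=}-\frac{(q-1)\beta}{h}\sum_tp(t)\av{b_t(x)\,[d(x+1,t)-d(x,t)]}\\
&\overset{(d)}{\le}\frac{768}{\eps^2}\,I_2(T;Y)
\overset{(e)}{\le}\frac{1152}{(q-1)\eps N}\,I_2(X;T).
\end{aligned}
\]
Here, $(a)$ is the mean value theorem with $\pi_t\le M_q$. Step $(b)$ uses (10) and $\sum_tp(t)[\pi_t(x)-1]=0$. Step $(c)$ uses (5) and summation by parts. Step $(d)$ uses (19) and the first bound in (13), by which each average has modulus at most $2h\mu\av{b_t^2}$. Step $(e)$ is (18) with $e'=e$.

Since $\eps N\ge1/c_q$, the last coefficient is strictly smaller than the first. Hence $I_2(X;T)=0$.

(ii) Label the clusters by the source letters. Let $\mathcal C$ be the compact convex set of encoders with $e(x|x)\ge1-1/\beta$ for all $x$. As $\beta\to\infty$, uniformly on $\mathcal C$, the weights $p(t)$ stay bounded away from zero, and the decoder of cluster $x$ is $p(Y|x)+O(1/\beta)$. Thus $d(x,x)=O(\beta^{-2})$, while $d(x,t)\ge c>0$ for $t\ne x$.

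The sum $\sum_tp(t)[\lambda+(q-1)\beta d(x,t)]^{-1/(q-1)}$ decreases strictly to zero as $\lambda$ increases. For large $\beta$ it exceeds one near $\lambda=0$, because $\beta d(x,x)\to0$. It therefore equals one at a unique $\lambda(x)>0$, which depends continuously on $e$. Its terms define an encoder $e'$ with
\[
1-e'(x|x)\le[(q-1)\beta c]^{-1/(q-1)}\le1/\beta
\]
for large $\beta$, since $1/(q-1)>1$. By Brouwer's theorem, the map $e\mapsto e'$ has a fixed point in $\mathcal C$. It solves (10), and it is informative once $\beta>2$. \hfill$\square$

\subsection{Uniqueness of the Kullback-Leibler divergence}

Let $I^{\max}_k$ be the largest Shannon information $I(T;Y)$ over encoders with at most $k$ clusters.

\textbf{Theorem 3:} Let the distortion be $D_f$, where $f\in C^3(0,\infty)$, $f(1)=0$, and $f''>0$. Let $k\ge2$.

(i) If $D_f$ is a multiple of the K-Ld, every source has a self-consistent encoder with at most $k$ clusters and $I(T;Y)=I^{\max}_k$.

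(ii) Otherwise, for every $\eta>0$, there is a source with $I^{\max}_2>0$ on which every self-consistent encoder with at most $k$ clusters has $I(T;Y)\le\eta\,I^{\max}_2$.

\textbf{Proof:} Part (i) is classical [5, 14]. By convexity, $I_k^{\max}$ is attained by a deterministic encoder. Its expected K-Ld distortion is $I(X;Y)-I(T;Y)$. Moving a letter to a strictly nearer decoder and then recomputing the decoders would lower this quantity. The encoder is therefore self-consistent with $R=0$.

For (ii), put $g(u)=(uf''(u))'$, so that $\phi_{uuv}(u,1)=-g(u)$. If $g\equiv0$, then $f''(u)$ is proportional to $1/u$, and $D_f$ is a multiple of the K-Ld. Hence $g(u_0)\ne0$ for some $u_0>0$. The sawtooth source only probes likelihood ratios near one. The ratio $u_0$ is reached by adding a coordinate that $k$ clusters cannot resolve.

Choose $0<\alpha<\min(1,1/u_0)$, and put $u_1=(1-\alpha u_0)/(1-\alpha)>0$. Define
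\[
\Lambda(v)=1+\alpha u_0(v-1),\qquad
\bar\phi(u,v)=\alpha\,\phi(u_0u,\Lambda(v))+(1-\alpha)\,\phi(u_1,\Lambda(v)).
\]
Then $\kappa=\bar\phi_{uuv}(1,1)=-\alpha^2u_0^3\,g(u_0)\ne0$. Fix $\eps\le1/10$ and $\mu$ so that $\bar\phi$ satisfies (12). All implied constants below depend only on these choices, and not on $N$ or $k$.

Let $N$ be even and $n=N^4$. Let $X=(x,i)$ be uniform on $\mathbb Z_N\times\{1,\dots,n\}$. Let $Y=(y,\zeta)$ range over $\mathbb Z_N\times\{0,1\}^n$. Under the reference measure $\nu$, the coordinates of $Y$ are independent, $y$ is uniform, and each bit $\zeta_j$ has mean $\alpha$. Given $X=(x,i)$, let $Y$ have $\nu$-density
\[
\zeta_i\,u_0\,w(y-x)+(1-\zeta_i)\,u_1.
\]
This integrates to $\alpha u_0+(1-\alpha)u_1=1$.

Consider a self-consistent encoder with at most $k$ clusters. Define $\pi_t$, $B_t$, and $b_t$ as in Section II from the averaged encoder $\frac1n\sum_ie(t|x,i)$. Let $\hat B_t(y,\zeta)$ be the $\nu$-density of the Bayes decoder. For fixed $y$, it is an affine function of the independent bits, and the coefficient of $\zeta_i$ is $O(p(i|t))$. Since $p(i|t)\le1/(np(t))$,
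\begin{equation}
\mathbb E_\zeta\hat B_t=\Lambda(B_t(y)),\qquad
\operatorname{Var}_\zeta\hat B_t=O\Big(\sum_ip(i|t)^2\Big)=O\Big(\frac1{np(t)}\Big). \tag{20}
\end{equation}
All densities lie in a fixed compact subset of $(0,\infty)$, where $\phi$ is Lipschitz. Replacing $\hat B_t$ by its mean thus gives
\[
d((x,i),t)=\av{\bar\phi(w(y-x),B_t(y))}_y+O\big((np(t))^{-1/2}\big).
\]
Apply Lemma 1 to the permutation $(x,i)\mapsto(x+\sigma,i)$, and Lemma 2 to $\bar\phi$. Using (6) and $\sum_t\sqrt{p(t)}\le\sqrt k$, one obtains
\[
0\le-\frac{h|\kappa|}{2}\sum_tp(t)\av{b_t^2}+\frac{h^2\mu k}{2}+O\big(\sqrt{k/n}\big).
\]
Hence $\sum_tp(t)\av{b_t^2}=O(k/N)$. The information $I(T;Y)$ is at most the mean K-Ld of the decoders from $\nu$, and the K-Ld is at most the $\chi^2$-divergence. By (20),
\[
I(T;Y)\le\sum_tp(t)\int(\hat B_t-1)^2\,d\nu=(\alpha u_0)^2\sum_tp(t)\av{b_t^2}+O(k/n)=O(k/N).
\]

On the other hand, split the coordinate $x$ into two equal arcs. The coordinate $y$ then has conditional densities $1+\alpha u_0b_t\in[0.95,1.05]$, with $\sum_tp(t)\av{b_t^2}\ge\eps^2/48$. By Taylor's theorem, $I^{\max}_2\ge(\alpha u_0\eps)^2/144$ for every even $N$. Taking $N$ large proves (ii). \hfill$\square$

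\section{The Update Equations}

With $\tau$ denoting the iteration level, the gIB update equations, (31) of [2], are
\begin{equation}
e^{(\tau+1)}(t|x)=p^{(\tau)}(t)\,\frac{\exp_q[-\beta^{(\tau)}(x)\,d^{(\tau)}(x,t)]}{Z^{(\tau+1)}(x)},\qquad
\beta^{(\tau)}(x)=\frac{\beta}{Z^{(\tau)}(x)^{q-1}}. \tag{21}
\end{equation}
Here, $1<q<2$, and the weights and distortions are computed from $e^{(\tau)}$ by (1). The partition function $Z^{(\tau+1)}(x)$ is the normalizing sum, and $Z^{(0)}(x)\in(0,1]$ is arbitrary. Thus $0<Z^{(\tau)}(x)\le1$ and $\beta^{(\tau)}(x)\ge\beta$ for all $\tau$.

Theorem 2 leaves the possibility that the iteration always collapses to an uninformative encoder. The next lemma excludes this in a range of parameters. Identify the letter $x$ with the interval $[x/N,(x+1)/N)$ of the circle $\mathbb R/\mathbb Z$. Let $\mathcal U_\delta$ be the set of two-cluster encoders for which the step function $e(1|\cdot)$ is within $L^1$ distance $\delta$ of the indicator of an arc of length $\ell\in[2/5,3/5]$.

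\textbf{Lemma 3:} There are absolute positive constants $\delta$, $\eps_0$, $N_0$, and $A$ with the following property. On the sawtooth source with $\eps\le\eps_0$ and $N\ge N_0$, every $e\in\mathcal U_\delta$ has $r(e)\ge1/5$. Moreover, $\mathcal U_\delta$ is mapped into itself by assignment to a nearest decoder in $D_q$, for $0<q\le2$. It is also mapped into itself by (21) whenever
\begin{equation}
A\le\beta\eps^2\le\frac1{2(q-1)}. \tag{22}
\end{equation}

\textbf{Proof:} All implied constants are absolute. For a density $\pi$ on the circle, put $V_\pi=K*\pi-\frac12\int\pi\,(K*\pi)$. Put $G=V_{\pi_1}-V_{\pi_2}$. For independent copies $U,U'$ of a random vector,
\[
\|a-\mathbb EU\|_2^2=\mathbb E\|a-U\|_2^2-\tfrac12\mathbb E\|U-U'\|_2^2.
\]
Combine this with (3), (7), and (9). Since $K$ is $1$-Lipschitz, for $\theta$ in the interval of $x$,
\begin{equation}
\frac{2}{q\eps^2}\,[d(x,1)-d(x,2)]=G(\theta)+O(\eps+1/N). \tag{23}
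\end{equation}

First let cluster $1$ be exactly the arc $[-\ell/2,\ell/2]$. At an endpoint, $V_{\pi_1}=\ell/3-\ell^2/4$, and $V_{\pi_2}$ is the same with $1-\ell$ in place of $\ell$. So $G(\ell/2)=(2\ell-1)/12$. Also $G$ is even, and $G''=2(\pi_1-\pi_2)$. Therefore
\[
G'(\theta)=\frac{2\theta}{\ell}\ \text{ on }[0,\ell/2],\qquad
G'(\theta)=\frac{1-2\theta}{1-\ell}\ \text{ on }[\ell/2,1/2].
\]
Thus $G$ increases on $[0,1/2]$, and $G'\ge2/3$ on $[1/5,3/10]$. It follows that
\[
G(1/5)\le\tfrac1{20}-\tfrac\ell6\le-\tfrac1{60},\qquad
G(3/10)\ge\tfrac7{60}-\tfrac\ell6\ge\tfrac1{60}.
\]

Now let $e$ be within distance $\delta$ of this arc. The densities $\pi_t$ change by $O(\delta)$ in $L^1$. Since $|K|,|K'|\le1$, both $G$ and $G'$ change uniformly by $O(\delta)$. Also, (8) gives $r(e)=\ell(1-\ell)+O(\delta+1/N)$, where $\ell(1-\ell)\ge0.24$. Fix $\delta<1/15$ so small that $r(e)\ge1/5$ for large $N$, and that
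\[
G\le-\tfrac1{100}\ \text{ for }|\theta|\le\tfrac15,\qquad
G\ge\tfrac1{100}\ \text{ for }\tfrac3{10}\le|\theta|\le\tfrac12,\qquad
|G'|\ge\tfrac12\ \text{ elsewhere.}
\]
Both cluster weights then lie in $[1/3,2/3]$, and $\{G<0\}$ is an arc of length in $[2/5,3/5]$.

Put $\gamma=\delta/32$. The set $\{|G|\le2\gamma\}$ has measure at most $16\gamma=\delta/2$. Choose $\eps_0$ and $N_0$ so that the error in (23) is at most $\gamma$. Outside this set, the sign of $G$ identifies the nearer decoder, and the two distortions $d_-<d_+$ satisfy $d_+-d_-\ge q\eps^2\gamma/2$. This proves the claim for assignment to a nearest decoder.

Under (21), such a letter gives the farther cluster probability at most
\[
2\left[1+\frac{(q-1)\beta^{(\tau)}(x)\,(d_+-d_-)}{1+(q-1)\beta^{(\tau)}(x)\,d_-}\right]^{-1/(q-1)}
\overset{(a)}{\le}2\left[1+\frac{(q-1)A\gamma}{3}\right]^{-1/(q-1)}
\overset{(b)}{\le}\frac{6}{A\gamma}.
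\]
Here, $(a)$ uses that the fraction increases with $\beta^{(\tau)}(x)\ge\beta$, together with $d_-\le\eps^2$ and (22). Step $(b)$ is Bernoulli's inequality. With $A=12/(\gamma\delta)$, the new encoder is within distance $\delta$ of the arc $\{G<0\}$. \hfill$\square$

\textbf{Theorem 4:} Consider the sawtooth source.

(i) Let $1<q<2$ and $\beta>0$. Run (21) from any encoder with at most $c_q\eps N$ clusters. If the encoders converge and the numbers $\beta^{(\tau)}(x)$ have finite limits, then the limiting encoder is uninformative.

(ii) Let $1<q<2$, $\eps\le\eps_0$, and $N\ge\max(N_0,2/(c_q\eps))$, and assume (22). If $e^{(0)}\in\mathcal U_\delta$, then the encoders produced by (21) satisfy $r(e^{(\tau)})\ge1/5$ for all $\tau$, and they do not converge.

(iii) Let $0<q\le2$, $q\ne1$, $\eps\le\eps_0$, and $N\ge N_0$. Start from a deterministic encoder in $\mathcal U_\delta$, and alternate (1) with assignment to a nearest decoder in $D_q$. At every step, a fraction at least $|q-1|\eps/480-1/(4N)$ of the letters changes cluster.

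\textbf{Proof:} (i) The partition functions have positive limits. Clusters whose weights tend to zero contribute nothing to these limits, since $\exp_q(-u)\le1$ for $u\ge0$. On the other clusters the decoders converge, and the limit solves (1) and (2). Theorem 2 applies.

(ii) The bound on $r$ is Lemma 3. Suppose that the encoders converge, and fix $x$. By (21), $\beta^{(\tau+1)}(x)=\Gamma_\tau(\beta^{(\tau)}(x))$, where
\[
\Gamma_\tau(s)=\beta\Big\{\sum_tp^{(\tau)}(t)\,[1+(q-1)s\,d^{(\tau)}(x,t)]^{-1/(q-1)}\Big\}^{-(q-1)}.
\]
From $d\le\eps^2$ and (22), $\beta\le\Gamma_\tau(s)\le\beta+s/2$. The sequence $\beta^{(\tau)}(x)$ is therefore bounded.

The weights stay in $[1/3,2/3]$, so the weights and distortions converge. Hence $\Gamma_\tau$ converges locally uniformly to a function $\Gamma$ of the same form. Since $\Gamma$ is continuous and nondecreasing, the upper and lower limits of $\beta^{(\tau)}(x)$ are both fixed points of $\Gamma$. But $\Gamma(s)/s$ is $\beta$ times a power mean of the numbers $1/s+(q-1)d(x,t)$, so it is strictly decreasing. The two limits coincide. By (i), the limiting encoder is uninformative, which contradicts $r\ge1/5$.

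(iii) Each encoder is a response to its predecessor, and $r\ge1/5$ by Lemma 3. Apply (18) with $k=2$. For deterministic encoders, $\|e'-e\|$ is twice the fraction of letters that change cluster. \hfill$\square$

Note that the range (22) is nonempty for all $1<q\le1+1/(2A)$. \textit{Non-convergence thus occurs for arbitrarily small deformations of the IB method.}

\section{Conclusions and Discussions}

At $q=1$, two clusters suffice for an informative solution of the IB equations on any dependent source, once $\beta$ is large. For every $1<q<2$, the worst-case number of clusters needed by the gIB equations is of the order of the alphabet size. Yet on the sawtooth source, (3) and (9) show that the deformed distortion is $q(1+O(\eps))$ times the K-Ld. Closeness to a Bregman divergence therefore does not preserve useful fixed points.

The gIB Lagrangian $I_{2-q}(X;T)-\beta I_{2-q}(T;Y)$ of [2] vanishes on uninformative encoders, and is negative on a partition into two arcs when $\beta$ is large. For such $\beta$ and $2\le k\le c_q\eps N$, none of its minimizers among encoders with at most $k$ clusters solves (1) and (2). By Theorems 1 and 3, a guarantee of useful fixed points cannot be restored by another penalty on the rows of the encoder, or by another smooth $f$-divergence apart from the K-Ld. The known descent schemes avoid the obstruction by changing the decoder to a power mean [9, 10], or the distortion to a Bregman divergence [5].

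Two limitations remain. The relevance alphabet grows with $N$ in all the constructions, and the case of a fixed relevance alphabet is not settled here. Also, Theorem 4(ii) covers only $q$ near $1$. For larger $q$, Theorem 4(i) does not exclude collapse of the encoder, or divergence of the local parameters $\beta^{(\tau)}(x)$.

\end{document}
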